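\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\jj}{{\bf j}}
\newcommand{\mm}{{\bf m}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\wh}{\widehat}

\title{\textbf{Minimax estimation of an additive component from weakly dependent data with an unknown design density}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate one component, of Besov smoothness $s$, of a $d$-dimensional additive regression function from strongly mixing data. The design density is unknown and has smoothness $\beta>0$. The other components have smoothness $t\ge0$. We determine the exponent of the minimax $\LL_2$ risk as an explicit function of $(s,t,\beta,d)$, and attain it with a wavelet estimator that adapts to $s$. This locates the boundary of the region where the univariate rate is attainable. Inside that region our estimator has no logarithmic loss. The exponent can differ between $d=2$ and $d\ge3$, and for $d\ge3$ it passes through infinitely many regimes as $\beta\to0$.
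\end{abstract}

\section{Introduction}
\subsection{Problem statement}
We observe $(Y_1,\X_1),\ldots,(Y_n,\X_n)$ from a strictly stationary process with values in $\RR\times[0,1]^d$, $d\ge2$. For a given bounded function $\rho$, the regression of $\rho(Y)$ on $\X$ is additive:
\[
g(\x)=\EE(\rho(Y)\mid\X=\x)=\mu+\sum_{v=1}^dg_v(x_v).
\]
We want to recover one component, say $g_1$. The other components and the density $f$ of $\X$ are nuisance parameters.

\subsection{Overview of previous work}
For independent data and smooth components, $g_1$ can be estimated as well as in a univariate model \cite{stone,hkm}. Rougher nuisance components are treated in \cite{vdg,wahl}. In particular, Wahl \cite{wahl} obtains the univariate rate $n^{-2s/(2s+1)}$ when their smoothness exceeds $s/(2s+1)$, and shows that smoothness of the design relaxes this sufficient condition.

For strongly mixing data, Chesneau, Fadili and Maillot \cite{cfm} construct an adaptive wavelet estimator with risk $O((\ln n/n)^{2s/(2s+1)})$. They need no smoothness of the nuisance components, but they suppose that $f$ is known.

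\subsection{Contributions}
We remove the assumption that $f$ is known and determine what this costs. Let $s$, $t$ and $\beta$ be the smoothness of $g_1$, of the other components and of $f$. Put
\begin{equation}\label{r0}
\sigma=\frac{s}{2s+1},\quad \gamma=t+\beta,\quad
\eta=\max\Big\{4,\frac{1+2\beta+2(t\wedge\beta)}{\gamma}\Big\},\quad
r_0=\frac{2s}{1+\eta s}.
\end{equation}
Let $\vartheta=1-\beta/t$ if $t>\beta$, and $\vartheta=0$ otherwise. Put
\begin{equation}\label{rd}
S_{l,m}=\frac{l+\sum_{i=1}^m\vartheta^i}{t+l\beta},\qquad
r_d=\min_{(l,m)}\frac{l+m+1}{2+S_{l,m}}.
\end{equation}
If $d\ge3$, the minimum runs over all integers $l\ge1$ and $m\ge0$. It is attained because $S_{l,m}\le1/\beta$. If $d=2$, only $(l,m)=(1,0)$ is allowed, so $r_2=2\gamma/(2\gamma+1)$.

Our main result is that the minimax risk over $\mathbf B^s_{p,q}$ balls is
\[
n^{-2r^*+o(1)},\qquad r^*=\min\{\sigma,r_0,r_d\},
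\]
and is of exact order $n^{-2\sigma}$ when $\min(r_0,r_d)>\sigma$. We prove this for all $t,\beta$ when $p\ge2$. When $t\le\beta$, which includes the setting $t=0$ of \cite{cfm}, we prove it for all the Besov indices considered there. For known $f$, we also remove the logarithm and two assumptions from the theorem of \cite{cfm}.

The estimator corrects the bias of an additive histogram fit by a series of multilinear terms at resolutions finer than $1/n$. When $t>\beta$, each term is projected on a subspace learned from the design. The lower bound uses a chain of hidden Gaussian variables attached alternately to two nuisance coordinates. Both arguments lead to the same optimization over sequences of resolutions, whose solution is \eqref{rd}.

\subsection{Paper organization}
Sections~\ref{sec:assump} and~\ref{sec:wav} fix the model and the function spaces. Section~\ref{sec:estim} builds the estimator, and Section~\ref{sec:minimax} states the risk bounds. Section~\ref{sec:prior} compares them with the literature. All proofs are in Section~\ref{sec:proofs}.

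\section{Notations and assumptions}\label{sec:assump}
\paragraph{Assumptions on the variables.}
As in \cite{cfm}, each coordinate of $\X=(X_1,\ldots,X_d)$ is uniform on $[0,1]$, and $\int g_v=0$ for all $v$. We write $W_i=\rho(Y_i)$ and $G=\mu+g_1$.

\paragraph{Strongly mixing assumption.}
The strong mixing coefficients of $(Y_i,\X_i)_{i\in\mathbb Z}$ satisfy $\alpha_m\le c_0e^{-c_1m}$ for $m\ge1$, where $c_0,c_1>0$ are given.

\paragraph{Boundedness assumptions.}
We normalize $|\rho|\le1$, so $|G|\le1$. Constants $0<c_f<1<C_f$ are given. We always suppose $f\ge c_f$. When $f$ is unknown, we also suppose $f\le C_f$.

\paragraph{Smoothness assumptions.}
These are used only when $f$ is unknown. Let $\mathbf N^a(L)$ be the Nikolskii ball of functions $h$ on a unit cube such that
$\|h(\cdot+u{\bf e}_v)-h\|_2\le Lu^a$
for all $u\in(0,1)$ and all coordinate directions ${\bf e}_v$. The norm is taken over the set where both terms are defined. We suppose
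\[
f\in\mathbf N^\beta(L),\qquad g_2,\ldots,g_d\in\mathbf N^t(L),\qquad 0<\beta\le\tfrac12,\quad0\le t\le\tfrac12.
\]
For $t=0$ no condition is put on $g_2,\ldots,g_d$. Larger indices need not be considered, since $t+\beta\ge1/2$ already gives the univariate rate.

\paragraph{Notations.}
We write $\|\cdot\|$ for $\LL_2$ and operator norms, and $|\cdot|$ for Euclidean norms. We set $\Lambda=\lceil\ln n\rceil$ and $w_n=e^{\sqrt{\ln n}}$. Constants $c,C$ depend only on the parameters of the model and on the wavelet, and $n$ is large in terms of these. The relation $a\preceq b$ means $a\le C\Lambda^Cb$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$, uniformly over the model.

\section{Wavelets and Besov balls}\label{sec:wav}
\subsection{Wavelet bases on $[0,1]$}
We use the orthonormal basis of \cite{cdv}, with $R\ge3$ vanishing moments and of class $C^1$. It consists of a block of $2^\tau$ scaling functions followed by the blocks $(\psi_{j,k})_{0\le k<2^j}$, $j\ge\tau$. The scaling block is treated as one more block of level $\tau$.

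Let $P_N$ denote averaging over the $N$ equal subintervals of $[0,1]$. Let $K=2^J$ be the largest power of two not exceeding $n/\Lambda^{20}$. For a power of two $D\in[2^\tau,K]$, let $\varphi=(\varphi_1,\ldots,\varphi_D)^\top$ consist of the images under $P_K$ of the first $D$ basis functions. Then $|\varphi|^2\le CD$ and $\int\varphi\varphi^\top\le I$.

\subsection{Besov balls}
A function with wavelet blocks $(\theta_j)$ belongs to $\mathbf B^s_{p,q}(M)$ if the sequence $2^{j(s+1/2-1/p)}|\theta_j|_{\ell_p}$ has $\ell_q$ norm at most $M$. We suppose that $g_1\in\mathbf B^s_{p,q}(M)$, where $q\ge1$, $0<s<R$, and either $p\ge2$, or $1\le p<2$ and $s>1/p$.

Put $s'=s-(1/p-1/2)_+$ and $\bar s=s'\wedge3/4$. Then $|\theta_j|\le M2^{-js'}$ and $\bar s>\sigma$. The Poincar\'e inequality, applied to each block, gives
\begin{equation}\label{haar}
\|G-P_NG\|\le C\sum_j\min(1,2^j/N)\,2^{-js'}\le CN^{-\bar s}.
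\end{equation}

\subsection{Additive Haar spaces on $[0,1]^d$}
Let $\mathcal H\subset\LL_2([0,1]^d)$ be the space of functions $u=u_0+\sum_vu_v(x_v)$ with $u_0\in\RR$ and $\int u_v=0$. Define an operator $T$ on $\mathcal H$ and an element $\mm\in\mathcal H$ by
\begin{equation}\label{T}
\langle u,Tu'\rangle=\sum_{1\le v\ne v'\le d}\EE\,u_v(X_v)u'_{v'}(X_{v'}),\qquad\langle u,\mm\rangle=\EE\,Wu(\X).
\end{equation}
Since $\langle u,(I+T)u'\rangle=\EE\,u(\X)u'(\X)$, we have $c_f\le I+T\le C_f$ and $\mm=(I+T)g$.

Let $Q_J=P_K$ and, for $j>J$, $Q_j=P_{2^j}-P_{2^{j-1}}$, acting componentwise on $\mathcal H$. Put $N_j=2^j\vee n$ and $T_{jj'}=Q_jTQ_{j'}$. The rank of $Q_j$ is at most $dN_j$.

The kernels of $T$ are the centered bivariate marginals of $f$. Applying $P_N$ in one coordinate changes a function of $\mathbf N^a(L)$ by at most $LN^{-a}$ in $\LL_2$. Hence $\|T\|_\HS\le C$ and, for $j>J$ and $j'\ge J$,
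\begin{equation}\label{decay}
\|T_{jj'}\|_\HS=\|T_{j'j}\|_\HS\le C2^{-\beta(j\vee j')},\qquad\|Q_jg\|\le C(2^{-jt}+K^{-\bar s}).
\end{equation}

We write $\chi_j(\x)$ for the vector of the centered Haar functions of $x_2,\ldots,x_d$ that lie in the range of $Q_j$. Finally, $Uu=\int\varphi(x_1)u(\x)\,d\x$. Thus $U=UQ_J$, $\|U\|\le1$, and $Ug$ lists the first $D$ wavelet coefficients of $P_KG$.

\section{The estimator}\label{sec:estim}
\subsection{Wavelet coefficients estimator}
Let $\Omega=(I+T_{JJ})^{-1}$ on the range of $Q_J$. The population histogram fit is $g^*=\Omega Q_J\mm$, and its nuisance part is $h^*=g_2^*+\dots+g_d^*$. For $j,j'>J$ put
\[
B_j=U\Omega T_{Jj},\qquad E_{jj'}=T_{jj'}-T_{jJ}\Omega T_{Jj'},\qquad\bar\mm_j=Q_j\mm-T_{jJ}\Omega Q_J\mm.
\]
A \emph{word} is a sequence $\jj=(j_1,\ldots,j_k)$ of integers larger than $J$, and $|\jj|=k$ is its length. Define
\[
u_\jj=B_{j_1}E_{j_1j_2}\cdots E_{j_{k-1}j_k}\bar\mm_{j_k},\qquad
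v_\jj=B_{j_1}E_{j_1j_2}\cdots E_{j_{k-1}j_k}Q_{j_k}g.
\]

\begin{proposition}[Expansion]\label{p:exp}
We have $\|h^*\|_\infty\le C(d,c_f,C_f)$ and
\[
Ug=\EE\big[(W-h^*(\X))\varphi(X_1)\big]-\sum_{j>J}v_j,\qquad v_\jj=u_\jj-\sum_{j>J}v_{(\jj,j)}.
\]
\end{proposition}

\paragraph{Sample splitting.}
We may suppose that $W_i=\pm1$. Indeed, replace $W_i$ by the sign of $W_i-W_i'$, where the $W_i'$ are auxiliary independent uniform variables on $[-1,1]$. This preserves $g$ and the mixing bound. Averaging the final estimator over the $W_i'$ does not increase its risk.

The \emph{main sample} consists of the times $n/2<i\le n$, and $\PP_n$ is its empirical mean. The \emph{pilot sample} consists of the multiples of $\Lambda^2$ up to $n/3$. It is cut into $\Lambda^5$ batches of equal size, of order $n/\Lambda^7$. From a pilot observation we use only $W_i$ and a dyadic cell of side at least $n^{-C}$ containing $\X_i$. By Lemma~\ref{l:couple}, these data coincide w.o.p.\ with an i.i.d.\ sample independent of the main sample. We treat them as such from now on.

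A batch gives estimators of $T_{jj'}$ and $Q_j\mm$ by taking empirical means in \eqref{T}. With $\Lambda^2$ batches we form
\[
\wh\Omega=\frac1{C_f}\sum_{i=0}^{\Lambda^2}\wh M_1\cdots\wh M_i,\qquad\wh M_i=I-\frac{I+\wh T^{(i)}_{JJ}}{C_f}.
\]
We obtain $\wh h$, $\wh B_j$ and $\wh u_\jj$ by substitution in the formulas for $h^*$, $B_j$ and $u_\jj$, using different batches for different factors of a product. Different words may share batches.

Call a random operator $\wh A$ a \emph{$V$-estimator} of $A$ if $\EE\wh A=A$ and $\mathrm{Var}\langle u,\wh Au'\rangle\le V$ for all unit vectors $u,u'$. Vectors are regarded as operators on $\RR$.

\begin{proposition}[Moment inequality]\label{p:mom}
Up to biases smaller than every power of $1/n$, the following hold. The function $\wh h$ is a $C\Lambda^{13}/n$-estimator of $h^*$. For words of bounded length, $\wh u_\jj$ is a $V$-estimator of $u_\jj$ with
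\[
V\preceq V_\jj:=\frac1n\prod_{i=1}^{|\jj|}\frac{N_{j_i}}n.
\]
\end{proposition}

\paragraph{Selection of the words.}
For $y\in[0,\infty)^k$ let
\begin{equation}\label{Delta}
\Delta(y)=\max_{1\le l\le k}\Big\{\beta\Big(y_1+\sum_{i=2}^l(y_{i-1}\vee y_i)\Big)+ty_l\Big\}.
\end{equation}
Given a word $\jj$, define $y$ by $N_{j_i}=n^{y_i}$ and put $\delta_\jj=n^{-\Delta(y)}$.

Let $\mathcal E$ be the set of powers of two $\epsilon\in[n^{-(r_d\wedge1/2)},1]$ with $n^2\epsilon^\eta\ge2^\tau$. Fix $\epsilon\in\mathcal E$. A word is \emph{active} if $\delta_\jj>\epsilon$. Nonempty prefixes of active words are active. An active word satisfies $\prod_iN_{j_i}\le n^{1/(2\beta)}$. So active words have bounded length, and their number is $\preceq1$.

We now choose the dimension $D$, an effective sample size $\nu$, and projectors $\Pi_\jj$ on $\RR^D$. For inactive words, $\Pi_\jj=0$.
\begin{itemize}
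\item If $t\le\beta$, take $D=K$, $\nu=n\wedge(n^2\epsilon^{1/\gamma}/w_n)$, and $\Pi_\jj=I$ for active words.
\item If $t>\beta$, take $\nu=n$ and let $D$ be the largest power of two not exceeding $K\wedge n^2\epsilon^\eta$. Reserve two batches, and let $\wh A_j,\wh A_j'$ be their empirical versions of $A_j=\EE[\varphi\chi_j^\top]$. For an active word, $\Pi_\jj$ is the orthogonal projector on the joint span of the $\lceil\delta_\jj^2/\epsilon^2\rceil\wedge D$ leading left singular vectors of each of $\wh A_{j_1}\wh A_{j_1}'^\top$ and $\wh A_J\wh A_J'^\top$.
\end{itemize}
The coefficient estimator is
\begin{equation}\label{z}
z=\PP_n\big[(W-\wh h)\varphi\big]+\sum_{\jj\text{ active}}(-1)^{|\jj|}\,\Pi_\jj\wh u_\jj.
\end{equation}
We compute $2\Lambda^2+1$ copies of $z$ from disjoint sets of batches, keeping the same main sample and projectors. Their coordinatewise median is denoted by $\wh z$.

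\paragraph{The case $d=2$.}
Here only words of length one are used, and $u_j$ is read as $v_j$. Given a preliminary estimator $\widetilde G$ with $|\widetilde G|\le1$, we take $\wh u_j=\wh B_j\wh a_j$. The function $\wh a_j$ of $x_2$ has as Haar coefficients the mean of $(W-P_K\widetilde G(X_1))\chi_j$ over a new batch.

\begin{proposition}[Bias]\label{p:bias}
W.o.p.,
\[
\Big|\EE[(W-h^*)\varphi]+\sum_{\jj\text{ active}}(-1)^{|\jj|}\Pi_\jj u_\jj-Ug\Big|\preceq\epsilon+K^{-\bar s}.
\]
\end{proposition}

\begin{proposition}[Variance of an active word]\label{p:var}
Let $\jj$ be active. If $t\le\beta$, then $V_\jj\le\epsilon^{-1/\gamma}n^{-2}$. If $t>\beta$, then $\mathrm{rank}(\Pi_\jj)V_\jj\le4\epsilon^2$.
\end{proposition}

For a vector $\xi$, let $\xi^*_{j,1}\ge\xi^*_{j,2}\ge\cdots$ be the absolute values of its coordinates in a block of level $j$. Put $\tau_{j,i}=\ln(e2^j/i)+\Lambda/i$.

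\begin{proposition}[Concentration inequality]\label{p:conc}
Let $H$ be a fixed bounded function of $(W,\X)$, and let $\xi=(\PP_n-\EE)[H\varphi]$. With probability at least $1-Cn^{-2}$, for all blocks and all $i$,
\[
\xi^*_{j,i}\le C'\|H\|_\infty n^{-1/2}\tau_{j,i}.
\]
The constant $C'$ depends only on $c_0,c_1$ and the wavelet.
\end{proposition}

\subsection{Thresholding estimator}
We apply the sorted $\ell_1$ thresholding rule of \cite{slope} to each block:
\[
\wh\theta_j=\arg\min_{\theta\in\RR^{2^j}}\Big\{\tfrac12|\wh z_j-\theta|^2+\sum_i\lambda_{j,i}\theta_i^*\Big\},\qquad\lambda_{j,i}=\kappa\nu^{-1/2}\tau_{j,i}.
\]
The constant $\kappa$ is large in terms of $d,c_0,c_1,c_f,C_f$ and the wavelet. Let $\wh G_\epsilon$ be the function with coefficients $\wh\theta$, clipped to $[-1,1]$.

If $d=2$, we run this procedure $\lceil1/\beta\rceil$ times, with new batches for the copies of \eqref{z}. We start from $\widetilde G=0$ and use each output as the next $\widetilde G$. In all cases $O(\Lambda^4)$ batches suffice.

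Following Lepski \cite{lepski}, let $\wh\epsilon$ be the smallest $\epsilon\in\mathcal E$ such that $\|\wh G_\epsilon-\wh G_{\epsilon'}\|\le2w_n\epsilon'$ for all $\epsilon'\ge\epsilon$ in $\mathcal E$. Our estimator is
\[
\wh g_1=\wh G_{\wh\epsilon}-\int_0^1\wh G_{\wh\epsilon}.
\]
It uses $t$ and $\beta$, but not $s,p,q,M,L$.

Two simpler versions use no smoothness parameter. Both take $D=K$ and $\nu=n$, and threshold, clip and center once. The estimator $\wh g_1^{\,0}$ omits the sum in \eqref{z}. The estimator $\wh g_1^{\,f}$, for known $f$, takes $\wh z=\PP_n[W\varphi/f]$, which is marginal integration as in \cite{cfm}.

\section{Minimax results}\label{sec:minimax}
Let $\mathcal P$ be the set of laws that satisfy all the assumptions of Section~\ref{sec:assump} and have $g_1\in\mathbf B^s_{p,q}(M)$, with indices as in Section~\ref{sec:wav}. Put
\[
\mathcal R_n=\inf_{\widetilde g}\sup_{\mathcal P}\EE\|\widetilde g-g_1\|^2.
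\]

\begin{theorem}[Upper bounds]\label{t:up}\leavevmode
\begin{enumerate}[(a)]
\item If $p\ge2$ or $t\le\beta$, then
\[
\sup_{\mathcal P}\EE\|\wh g_1-g_1\|^2\le C\Big(n^{-2s/(2s+1)}+e^{2\sqrt{\ln n}}\,n^{-2\min(r_0,r_d)}\Big).
\]
\item If $t+\beta>\sigma$, then $\sup_{\mathcal P}\EE\|\wh g_1^{\,0}-g_1\|^2\le Cn^{-2s/(2s+1)}$.
\item If $f\ge c_f$ is known, then $\EE\|\wh g_1^{\,f}-g_1\|^2\le Cn^{-2s/(2s+1)}$. This needs no upper bound on $f$ and no smoothness of $f,g_2,\ldots,g_d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{t:low}
Suppose that $\rho$ takes the values $-1$ and $1$. Then $\mathcal R_n\ge cn^{-2s/(2s+1)}$, and $n^{2r}\mathcal R_n\to\infty$ for every $r>r^*=\min\{\sigma,r_0,r_d\}$. Both statements hold for the i.i.d.\ laws in $\mathcal P$ alone.
\end{theorem}

Thus $\mathcal R_n=n^{-2r^*+o(1)}$ when $p\ge2$ or $t\le\beta$. The univariate rate is attained if $\min(r_0,r_d)>\sigma$, and no estimator attains it if $\min(r_0,r_d)<\sigma$. Three cases illustrate the formula.
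\begin{itemize}
\item \emph{Arbitrary nuisance components.} For $t=0$ and every $d\ge2$,
\[
\mathcal R_n\asymp n^{-2s/(2s+1)}\ \text{ if }\beta>\frac s{2s+1},\qquad
\mathcal R_n=n^{-4/(2+1/s+1/\beta)+o(1)}\ \text{ otherwise.}
\]
\item \emph{The dimension matters.} Take $s=1$, $p=2$, $t=1/4$ and $\beta=1/100$. Then $r_0=2/5$ and $r_2=13/38>1/3$, whereas $(l,m)=(2,0)$ gives $r_3\le81/254<1/3$. The rate $n^{-2/3}$ is attainable with two covariates and unattainable with three.
\item \emph{Infinitely many regimes.} Fix $d\ge3$ and $0<t<\sigma$, and let $\beta\to0$. Each fixed pair $(l,m)$ in \eqref{rd} gives a limit larger than $t$, and so does $r_0$. The choice $m=0$, $l\sim\beta^{-1/2}$ gives the limit $t$. Hence $r^*=r_d$ for small $\beta$, and the optimal $l+m$ tends to infinity.
\end{itemize}

\section{Relation to prior work}\label{sec:prior}
Theorem~\ref{t:up}(c) is the result of \cite[Theorem 5.1]{cfm} without the logarithm, without $\rho\in\LL_1$, and without any condition on the joint density of two observations. Part (b) shows that, for bounded $f$, smoothness $\beta>s/(2s+1)$ can replace knowledge of $f$ in any dimension. By Theorem~\ref{t:low}, this threshold cannot be lowered.

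The closest work for unknown designs is \cite{wahl}. The product form of the bias behind part (b), and the use of Hilbert--Schmidt norms, appear there for independent data. An undersmoothed pilot fit is already used in \cite{hkm}. Part (a) shows that the condition $t+\beta>\sigma$ is not necessary, as in the second example above. The recent paper \cite{fgl} studies unknown marginal densities, with smoothness imposed on density-weighted components, and bounds the total error of all components. That is a different problem.

Our correction terms are in the spirit of the higher order influence functions of Robins et al.\ \cite{rltv}. The exponent $r_2$ is the one known for bilinear functionals \cite{rltv,rtlv}. For $t\le\beta$, the exponent $r^*$ has the same form as the rate of Kennedy et al.\ \cite{kbrw} for conditional treatment effects. Lower bounds by mixtures over fine cells are used in \cite{rtlv,kbrw}, and for variance estimation under rough designs in \cite{al}. To our knowledge, the exponent \eqref{rd} for $d\ge3$ and the full dependence on $(s,t,\beta)$ are new.

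Some questions remain open. We do not identify the factor $n^{o(1)}$ when $\min(r_0,r_d)\le\sigma$. We do not adapt to $(t,\beta)$ in part (a). We also prove no matching upper bound when $p<2$, $t>\beta$ and $t+\beta\le\sigma$ all hold.

\section{Proofs}\label{sec:proofs}
\subsection{Technical results}
We use the matrix Bernstein inequality \cite{tropp} in the following form. Let $M_1,\ldots,M_N$ be i.i.d.\ matrices with dimensions at most $n^C$. If $\|M_1\|\le b$ and $\|\EE M_1M_1^\top\|\vee\|\EE M_1^\top M_1\|\le v$, then w.o.p.
\begin{equation}\label{bern}
\Big\|\frac1N\sum_iM_i-\EE M_1\Big\|\le C\big(\Lambda\sqrt{v/N}+\Lambda^2b/N\big).
\end{equation}

\begin{lemma}\label{l:couple}
Let $\zeta_1,\ldots,\zeta_m$, $m\le n$, be functions of single observations at increasing times at least $\Lambda^2$ apart, each taking at most $n^C$ values. Let $Z$ be any function of the observations that come at least $\Lambda^2$ after the last of these times. The law of $(\zeta_1,\ldots,\zeta_m,Z)$ is within $n^{C+1}\alpha_{\Lambda^2}$ in total variation of the product of its $m+1$ marginals.
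\end{lemma}
\begin{proof}
This is the classical argument for finitely valued variables; compare \cite{bradley}. Split an event according to the value of $\zeta_1$. Making $\zeta_1$ independent of the later variables changes the probability of each piece by at most $\alpha_{\Lambda^2}$. Repeat with $\zeta_2,\ldots,\zeta_m$.
\end{proof}

\begin{lemma}\label{l:lp}
For $y\in[0,\infty)^k$ we have $\sum_iy_i\le\Delta(y)\max_{l+m=k}S_{l,m}$. If $t\le\beta$, then $\sum_iy_i\le\Delta(y)S_{k,0}$.
\end{lemma}
\begin{proof}
By homogeneity take $\Delta(y)=1$. Let $s_i=y_1+\dots+y_i$ and $\bar y=y_{i_0}=\max_iy_i$. For $i\ge i_0$,
\[
y_1+\sum_{h=2}^i(y_{h-1}\vee y_h)=s_i+\sum_{h=2}^i(y_{h-1}-y_h)_+\ge s_{i-1}+\bar y.
\]
Therefore
\begin{equation}\label{lp}
\beta(s_{i-1}+\bar y)+ty_i\le1.
\end{equation}
For $i<i_0$, inequality \eqref{lp} follows from the case $i=i_0$.

If $t\le\beta$, the case $i=k$ gives $1\ge\beta s_k+t\bar y\ge(\beta+t/k)s_k$, as claimed.

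Let $t>\beta$. The case $i=i_0$ gives $\bar y\le1/(t+\beta)$. Choose $l\ge1$ with
\[
\frac1{t+(l+1)\beta}<\bar y\le\frac1{t+l\beta}.
\]
If $k\le l$, then $s_k\le k\bar y\le S_{k,0}$. Otherwise start from $s_l\le l\bar y$ and iterate the inequality $s_i\le\vartheta s_{i-1}+(1-\beta\bar y)/t$, which is \eqref{lp}. This bounds $s_k$ by an affine function of $\bar y$. Its values at the two ends of the displayed interval are $S_{l+1,k-l-1}$ and $S_{l,k-l}$.
\end{proof}

\begin{lemma}\label{l:slope}
Let $n^c\le\nu\le n$ and $\wh z=Ug+\xi+\zeta$, where $\xi^*_{j,i}\le\lambda_{j,i}$ for all blocks and all $i$. The thresholded and clipped function $\wh G$ satisfies
\[
\|\wh G-G\|\le C(\nu^{-\sigma}+D^{-s'})+|\zeta|.
\]
\end{lemma}
\begin{proof}
Consider one block. Write $\|\cdot\|_*$ for its penalty and $\mathcal S$ for its thresholding map. This is a proximal map, hence $1$-Lipschitz.

First let $\theta$ have at most $i$ nonzero coordinates, and put $e=\mathcal S(\theta+\xi)-\theta$. The subgradient inequality gives
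\[
|e|^2\le\langle\xi,e\rangle+\|\theta\|_*-\|\theta+e\|_*\le\|e\|_*+\|\theta\|_*-\|\theta+e\|_*.
\]
As in \cite{blt}, bound $\|\theta+e\|_*$ from below by assigning the first $i$ weights in decreasing order of $|\theta|$, and the others in decreasing order of the remaining $|e|$. With $L_{j,i}^2=\sum_{h\le i}\lambda_{j,h}^2$, this gives
\[
\|\theta\|_*-\|\theta+e\|_*\le L_{j,i}|e|-\sum_{h>i}\lambda_{j,h}e_h^*.
\]
Hence $|e|\le2L_{j,i}$. For a general block $\theta_j$, the Lipschitz property yields
\[
|\mathcal S(\theta_j+\xi_j)-\theta_j|^2\le8L_{j,i}^2+8\sum_{h>i}\theta_{j,h}^{*2}.
\]
Here $L_{j,0}=0$ and $L_{j,i}^2\le C\nu^{-1}(i\ln^2(e^22^j/i)+\Lambda^2)$.

Apply this to the blocks of $G$, with $2^{j_*}\asymp\nu^{1/(2s+1)}$. Take $i=2^j$ for $j\le j_*$. For $j=j_*+a$, $a\ge1$, take $i=\lfloor2^{j_*}a^{-4}\rfloor$. Then
\[
\sum_jL_{j,i}^2\le C(2^{j_*}+\Lambda^3)/\nu\le C\nu^{-2\sigma}.
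\]
If $p\ge2$, the tail at level $j_*+a$ is at most $M^22^{-2(j_*+a)s}$. If $p<2$, it is at most
\[
(i+1)^{1-2/p}|\theta_j|_{\ell_p}^2\le M^22^{-2j_*s}a^42^{-2as'}.
\]
In both cases the tails sum to $O(\nu^{-2\sigma})$.

The omitted levels add $CD^{-s'}$ to the error. By \eqref{haar} and the Lipschitz property, the difference between $Ug+\zeta$ and the coefficients of $G$ adds at most $CK^{-\bar s}+|\zeta|$, and $K^{-\bar s}\le Cn^{-\sigma}$. Clipping does not increase the error.
\end{proof}

\subsection{Statistical properties of the coefficients estimators}
\begin{proof}[Proof of Proposition~\ref{p:exp}]
We have $g^*=Q_J\mm-T_{JJ}g^*$ and $\|g^*\|\le C$. The components of $\mm$ and the kernels of $T$ are bounded, so $h^*$ is bounded.

Applying $Q_J$ to $\mm=(I+T)g$ gives
\begin{equation}\label{low}
Q_Jg=g^*-\sum_{j>J}\Omega T_{Jj}Q_jg.
\end{equation}
The definition of $g^*$ implies $\EE[(W-g^*(\X))\varphi]=0$, that is, $Ug^*=\EE[(W-h^*)\varphi]$. This proves the first identity.

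Applying $Q_j$ with $j>J$ and inserting \eqref{low} gives $Q_jg=\bar\mm_j-\sum_{j'>J}E_{jj'}Q_{j'}g$. This proves the second. All series converge absolutely by \eqref{decay}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mom}]
For $v\ne v'$ we have $\EE\,u_v(X_v)^2u'_{v'}(X_{v'})^2\le C_f\|u_v\|^2\|u'_{v'}\|^2$. So each estimator from a single batch is a $V_1$-estimator, with $V_1=C\Lambda^7/n$.

Let $\wh A$ and $\wh B$ be independent $V_A$- and $V_B$-estimators, composed through a space of dimension $N$. Conditioning on $\wh B$ shows that $\wh A\wh B$ is a $V$-estimator of $AB$ with
\begin{equation}\label{prod}
V=\|B\|^2V_A+\|A\|^2V_B+NV_AV_B.
\end{equation}

We have $\|\EE\wh M_1\|\le1-c_f/C_f$ and $KV_1\to0$. By induction, $\wh M_1\cdots\wh M_i$ is an $iV_1$-estimator of its mean. So $\wh\Omega$ is a $C\Lambda^6V_1$-estimator of its mean, which is within $Ce^{-c\Lambda^2}$ of $\Omega$.

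Now \eqref{prod} gives the claim for $\wh h$. It also gives $V\preceq1/n$ for the estimators of $B_j$, $E_{jj'}$ and $\bar\mm_j$, because their intermediate spaces have dimension at most $dK$. Finally, apply \eqref{prod} at the $|\jj|$ junctions of $u_\jj$, whose dimensions are at most $dN_{j_i}$.
\end{proof}

\begin{lemma}\label{l:gram}
If $j\ge J$ and $DN_j\le n^2$, then w.o.p.\ $\|\wh A_j\wh A_j'^\top-A_jA_j^\top\|\preceq\sqrt{DN_j}/n$.
\end{lemma}
\begin{proof}
Drop the index $j$. We claim that w.o.p.\ both $B=A$ and $B=\wh A'$ satisfy
\begin{equation}\label{two}
\|B\|\preceq\sqrt{N/n},\qquad\sup_\x|B\chi(\x)|\preceq\sqrt D\,N/n.
\end{equation}
The first bound follows from $\|A\|\le C$ and \eqref{bern}, with $v=CN$ and $b=C\sqrt{DN}$. For the second, $|\chi(\X)^\top\chi(\x)|$ is at most $C$ plus $C2^j$ times the number of $v\ge2$ for which $X_v$ and $x_v$ share a dyadic interval of length $2^{1-j}$. This has bounded expectation. Moreover, w.o.p.\ every such interval contains $\preceq1$ points of the batch. Since $|\varphi|\le C\sqrt D$, \eqref{two} follows.

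Fix $B$ satisfying \eqref{two}. The matrix $(\wh A-A)B^\top$ is a centered mean of copies of $\varphi(B\chi)^\top$. The vectors $\varphi$ and $\chi$ depend on disjoint coordinates and $f\le C_f$. So \eqref{bern} applies with
\[
v\le C(\|B\|_\HS^2+D\|B\|^2)\preceq DN/n,\qquad b\preceq DN/n.
\]
It gives $\|(\wh A-A)B^\top\|\preceq\sqrt{DN}/n$. To conclude, use the independence of the two batches and
\[
\wh A\wh A'^\top-AA^\top=(\wh A-A)\wh A'^\top+A(\wh A'-A)^\top.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bias}]
We first show that w.o.p., for all words,
\begin{equation}\label{res}
\|(I-\Pi_\jj)B_{j_1}\|\preceq a_\jj:=N_{j_1}^{-\beta}\epsilon/\delta_\jj.
\end{equation}
For inactive words this follows from \eqref{decay}. For active words with $t\le\beta$ it is trivial.

Let $\jj$ be active and $t>\beta$. Write $j=j_1$, $N=N_j$ and $\pi=\lceil\delta_\jj^2/\epsilon^2\rceil$. We may suppose $\pi<D$. Since $\epsilon<\delta_\jj\le N^{-\gamma}$, we have $\epsilon N^t\le a_\jj<1$ and $N\le\epsilon^{-1/\gamma}$. Hence
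\[
a_\jj^4/N\ge\epsilon^4N^{4t-1}\ge\epsilon^\eta\ge D/n^2.
\]
So Lemma~\ref{l:gram} applies at the levels $i\in\{J,j\}$, and its errors satisfy $e_i\preceq a_\jj^2$. By Weyl's inequality for singular values,
\[
\|(I-\Pi_\jj)A_i\|^2\le\|(I-\Pi_\jj)\wh A_i\wh A_i'^\top\|+e_i\le\|A_i\|_\HS^2/\pi+2e_i.
\]
Up to zero columns, $A_i$ is the matrix of $UT_{Ji}$. Thus $\|A_J\|_\HS\le C$, $\|A_j\|_\HS\preceq N^{-\beta}$, and $B_j=A_j-A_J\Omega T_{Jj}$ with $\|\Omega T_{Jj}\|\preceq N^{-\beta}$. Since $N^{-2\beta}/\pi\le a_\jj^2$, we obtain \eqref{res}.

Let $\jj^-$ be $\jj$ without its last letter, and put $\Pi_\emptyset=I$. By Proposition~\ref{p:exp}, the vector to be bounded equals
\[
\sum_\jj(-1)^{|\jj|}(\Pi_\jj-\Pi_{\jj^-})v_\jj,
\]
where the sum is restricted to $|\jj|=1$ if $d=2$. Only words whose prefix $\jj^-$ is active or empty contribute. By \eqref{decay}, those whose last letter $j$ has $2^j>n^{1/\beta}$ contribute $\preceq1/n$ in total. The number of the others is $\preceq1$, so it suffices to bound each of them.

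If $|\jj|\ge2$ and $\delta_\jj=\delta_{\jj^-}$, the term vanishes, because $\Pi_\jj$ depends only on $j_1$ and $\delta_\jj$. Otherwise the maximum in \eqref{Delta} is attained at $l=|\jj|$. Then \eqref{decay} gives $v_\jj=B_{j_1}x$ with $\|x\|\preceq\delta_\jj N_{j_1}^\beta+K^{-\bar s}$. Since $a_\jj$ is nondecreasing along prefixes, \eqref{res} gives $\|(\Pi_\jj-\Pi_{\jj^-})B_{j_1}\|\preceq a_\jj\wedge1$. So the term is $\preceq\epsilon+K^{-\bar s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:var}]
Write $\epsilon=n^{-r}$, $k=|\jj|$, $\Delta=\Delta(y)$ and $s_k=\sum_iy_i$. Then $\Delta<r\le r_d\wedge1/2$ and $V_\jj=n^{s_k-k-1}$.

Let $t\le\beta$. Then $t+k\beta\ge(k+1)\gamma/2$, so $S_{k,0}\le(k+1)/(2\gamma)$. Lemma~\ref{l:lp} and $r\le r_2<2\gamma$ give
\[
s_k-k-1\le\frac{k+1}2\Big(\frac r\gamma-2\Big)\le\frac r\gamma-2.
\]

Let $t>\beta$, and recall that $k=1$ if $d=2$. Lemma~\ref{l:lp} and $r\le r_d$ give $rs_k/\Delta\le k+1-2r$. Since $s_k\ge1$ and $\Delta\le1/2$, the left side is at least $s_k+2(r-\Delta)$. The rank of $\Pi_\jj$ is at most $4n^{2(r-\Delta)}$, and the claim follows.
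\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:conc}]
We use \cite[Theorem 2]{mpr}. Let $(Z_i)$ be centered, stationary, exponentially strongly mixing and bounded by $b$. With $v^2=\sum_{m\in\mathbb Z}|\mathrm{Cov}(Z_0,Z_m)|$, that theorem gives, for $N\ge2$,
\[
\PP\Big(\Big|\sum_{i\le N}Z_i\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{Nv^2+b^2+xb\ln^2N}\Big).
\]

Suppose $\|H\|_\infty=1$. Let $\Phi$ be a signed sum of $i$ coordinates of $\varphi$ from a block of level $j$. Then $\|\Phi\|^2\le i$ and $\|\Phi\|_\infty\le C2^{j/2}$. For the centered version of $H\Phi$, the covariance inequality for bounded variables gives
\[
v^2\le C\sum_{m\ge0}\min(i,2^je^{-c_1m})\le Ci\tau_{j,i}.
\]
Since $2^j\Lambda^4\le n$, for $C'$ large enough
\[
\PP\big(|(\PP_n-\EE)H\Phi|>C'i\tau_{j,i}/\sqrt n\big)\le2e^{-4i\tau_{j,i}}.
\]
There are at most $(2e2^j/i)^i$ choices of $\Phi$. A union bound over $\Phi$, $i$ and the blocks shows that $\sum_{h\le i}\xi^*_{j,h}\le C'i\tau_{j,i}/\sqrt n$ holds throughout, with the stated probability.
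\end{proof}

\subsection{Proof of Theorem~\ref{t:up}}
The estimators are bounded, and centering does not increase the error. So it suffices to bound the error for $G$ outside an event of probability $O(1/n)$.

\paragraph{Part (c).}
We have $\EE[W\varphi/f]=Ug$. Apply Proposition~\ref{p:conc} with $H=W/f$, and Lemma~\ref{l:slope} with $\zeta=0$.

\paragraph{Part (a).}
Fix $\epsilon\in\mathcal E$, and suppose first that $d\ge3$. Each copy of \eqref{z} is the sum of $Ug$, the bias of Proposition~\ref{p:bias}, the vector $\xi=(\PP_n-\EE)[(W-h^*)\varphi]$, and
\[
e=\PP_n[(h^*-\wh h)\varphi]+\sum_{\jj\text{ active}}(-1)^{|\jj|}\Pi_\jj(\wh u_\jj-u_\jj).
\]
Only $e$ varies between copies. Its copies are i.i.d.\ given the main sample and the projectors. Let $\EE'$ denote the corresponding conditional expectation.

The $i$th coordinate of the first term of $e$ is the scalar product of the Haar coefficients of $h^*-\wh h$ with $x_i=\PP_n[\varphi_i\chi_J]$. Split the main sample into residue classes modulo $\Lambda^2$. On each class apply Lemma~\ref{l:couple} and \eqref{bern}, with $v,b\le CK$. This gives $\max_i|x_i-\EE x_i|\le C\Lambda^{-8}$ w.o.p. Also $\sum_i|\EE x_i|^2=\|A_J\|_\HS^2\le C$. By Proposition~\ref{p:mom}, this coordinate has conditional second moment at most
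\[
C\Lambda^{13}n^{-1}\big(\Lambda^{-16}+|\EE x_i|^2\big).
\]

For the second term of $e$, use Propositions~\ref{p:mom} and~\ref{p:var}. If $t\le\beta$, each coordinate has second moment $\preceq\epsilon^{-1/\gamma}n^{-2}$, which is $o(1/\nu)$. If $t>\beta$, the whole vector has second moment $\preceq\epsilon^2$. In both cases
\[
\EE'e_i^2\le1/\nu+b_i^2,\qquad\text{with}\quad\sum_ib_i^2\preceq\epsilon^2.
\]
By the Chebyshev and Hoeffding inequalities, w.o.p.\ the median of the copies of $e_i$ is at most $2\nu^{-1/2}+2b_i$ in absolute value, for all $i$.

Add the part bounded by $2\nu^{-1/2}$ to $\xi$. By Proposition~\ref{p:conc}, the sum meets the condition of Lemma~\ref{l:slope} when $\kappa$ is large. The rest goes into $\zeta$, together with the bias. We have $\nu\ge n^c$ because $\epsilon\ge n^{-r_2}$. Since $\bar s>\sigma$, we obtain, with probability $1-O(n^{-2})$,
\begin{equation}\label{fixed}
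\|\wh G_\epsilon-G\|\le C(\nu^{-\sigma}+D^{-s'}+\Lambda^C\epsilon).
\end{equation}

Now let $d=2$, and condition also on the earlier rounds. By \eqref{prod}, $\wh u_j$ is a $V$-estimator of its mean with $V\preceq V_j$. The mean of $\wh a_j$ is $Q_jg_2+Q_jT(G-P_K\widetilde G)$. So the mean of $\wh u_j$ differs from $v_j$ by $\preceq n^{-\beta}(\|\widetilde G-G\|+K^{-\bar s})$. The argument above gives \eqref{fixed} with the extra term $C\Lambda^Cn^{-\beta}\|\widetilde G-G\|$. After $\lceil1/\beta\rceil$ rounds, \eqref{fixed} holds as written.

It remains to analyze $\wh\epsilon$. Let $\epsilon\ge n^{-r_0}$, so that $n^2\epsilon^\eta\ge\epsilon^{-1/s}$.
\begin{itemize}
\item If $t\le\beta$, then $D=K$ and $\eta\ge2+1/\gamma$. Hence $\nu^{-\sigma}\le n^{-\sigma}+w_n^\sigma\epsilon$.
\item If $t>\beta$ and $p\ge2$, then $\nu=n$ and $s'=s$. Hence $D^{-s'}\le C(K^{-s}+\epsilon)$.
\end{itemize}
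In both cases the right side of \eqref{fixed} is at most $C_1n^{-\sigma}+w_n\epsilon/2$. Let $\epsilon_*$ be the smallest power of two with
\[
\epsilon_*\ge\max\big\{n^{-\min(r_0,r_d,1/2)},\,2C_1n^{-\sigma}/w_n\big\}.
\]
It lies in $\mathcal E$. With probability $1-O(\Lambda n^{-2})$, we have $\|\wh G_\epsilon-G\|\le w_n\epsilon$ for all $\epsilon\ge\epsilon_*$ in $\mathcal E$. On this event $\wh\epsilon\le\epsilon_*$, and so $\|\wh G_{\wh\epsilon}-G\|\le3w_n\epsilon_*$. Since $w_n^2/n=o(n^{-2\sigma})$, part (a) follows.

\paragraph{Part (b).}
Repeat the proof of \eqref{fixed} with no words. By Proposition~\ref{p:exp} and \eqref{decay}, the bias is $|\sum_jv_j|\preceq n^{-\gamma}+K^{-\bar s}$. Also $\sum_ib_i^2\preceq1/n$. Hence $|\zeta|=o(n^{-\sigma})$, and Lemma~\ref{l:slope} applies.\qed

\subsection{Proof of Theorem~\ref{t:low}}
We use i.i.d.\ data with $W=\pm1$, and with $Y$ a fixed function of $W$.

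\paragraph{A bump function.}
Fix an integer $m_0\ge3/(2\beta)$. We need a $C^\infty$ function $\Psi$, supported in $(0,1)$ and satisfying $\Psi(1-x)=-\Psi(x)$, whose moments $\int_0^1\Psi^i$, $i\le2m_0$, are those of $\mathcal N(0,1)$.

To construct it, take the Gauss--Hermite rule with nodes $0,\pm\zeta_1,\ldots,\pm\zeta_{m_0}$. Its weights are positive. On $[0,1/2]$ use plateaus of heights $\zeta_i$, joined to each other and to zero by short smooth transitions. The even moments are affine in the plateau lengths, with an invertible Vandermonde matrix. If the transitions are short enough, lengths close to the weights therefore give the exact moments. The odd moments vanish by symmetry.

For $\omega\in\{\pm1\}^D$ put $\Psi_\omega(x)=\sum_{i=1}^D\omega_i\Psi(Dx-i+1)$. The law of $\Psi_\omega(X_1)$ does not depend on $\omega$. The wavelet coefficients of $\Psi_\omega$ are at most $C2^{-j/2}\min(1,(D2^{-j})^R)$, so its Besov norm is at most $CD^s$.

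Suppose that $p_\omega$ is the density of a mixture of sample laws from $\mathcal P$, all with $g_1=\delta\Psi_\omega$. Assouad's lemma \cite{tsy} gives $\mathcal R_n\ge c\delta^2$ provided that $\|p_\omega-p_{\omega'}\|_1\le1$ whenever $\omega$ and $\omega'$ differ in one coordinate.

First take $f=1$, $g=\delta\Psi_\omega$, $D\asymp n^{1/(2s+1)}$ and $\delta=cD^{-s}$ with $c$ small. The squared Hellinger distance between neighbors is at most $Cn\delta^2/D$. This gives $\mathcal R_n\ge cn^{-2\sigma}$. The other bounds come from the next result.

\begin{proposition}\label{p:chain}
Let $d\ge3$ or $k=1$. Let $y_1,\ldots,y_k>1$, $r>\Delta(y)$ and $0\le u<1\wedge(r/s)$. Suppose that
\[
\sum_{l=1}^k(y_l-1)>1-2r-u,
\]
and that either $u=0$ or $(1+4\beta)y_1>2-u$. Then $\mathcal R_n\ge cn^{-2r}$ for large $n$.
\end{proposition}

\begin{proof}
We work with three coordinates and let any others be independent and uniform. For $k=1$ the third is independent of the remaining data and can be deleted.

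Put $D=\lfloor n^u\rfloor$. Let $K_l\asymp n^{y_l}$ be powers of two, and let $K_*=\min_lK_l$. Then $n/K_*\le n^{-c}$. With $\iota=(r-\Delta(y))/(k+1)$, set
\[
b_1=n^{-\beta y_1-\iota},\qquad b_l=n^{-\beta(y_{l-1}\vee y_l)-\iota}\ \ (2\le l\le k),\qquad a=\frac{n^{-r}}{b_1\cdots b_k}.
\]

\medskip\noindent\textbf{(i) A Gaussian chain.}
Let $Z=(Z_0,\ldots,Z_k)\sim\mathcal N(0,I)$. Define variables $z_l=\langle e_l,Z\rangle$, with unit vectors $e_l$, by
\[
z_0=Z_0,\qquad z_l=\frac{Z_l-b_lZ_{l-1}}{\sqrt{1+b_l^2}}\quad(1\le l\le k).
\]
Then $z\sim\mathcal N(0,I+\Gamma)$, where the only nonzero entries of $\Gamma$ are $\Gamma_{l-1,l}=\Gamma_{l,l-1}$, of modulus at most $b_l$. In particular, the $e_l$ of a given parity are orthonormal. Solving for $Z_k$ gives
\begin{equation}\label{tele}
aZ_k=n^{-r}z_0+\sum_{l=1}^ka_lz_l,\qquad0<a_l\le\frac{2n^{-r}}{b_1\cdots b_l}\le Cn^{-\iota}K_l^{-t}.
\end{equation}
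The last inequality follows from \eqref{Delta}.

The density of $z$ with respect to $\mathcal N(0,I)$ is
\[
F_\Gamma(z)=\det(I+\Gamma)^{-1/2}\exp\big(\tfrac12z^\top\Gamma(I+\Gamma)^{-1}z\big).
\]
Put $K_0=K_1$. On $[-\Lambda,\Lambda]^{k+1}$ we have, uniformly,
\begin{equation}\label{F}
F_\Gamma=1+o(1),\qquad|\partial_lF_\Gamma|\le C\Lambda n^{-\iota}K_l^{-\beta}\quad(0\le l\le k).
\end{equation}

\medskip\noindent\textbf{(ii) The prior.}
For $1\le l\le k$, let $\xi_l$ be a step function on $K_l$ equal intervals. All their values, called \emph{labels}, are independent $\mathcal N(0,1)$. Put
\[
z(\x)=\big(\Psi_\omega(x_1),\xi_1(x_2),\xi_2(x_3),\xi_3(x_2),\xi_4(x_3),\ldots\big),\qquad F(\x)=F_\Gamma(z(\x)).
\]
Let $F_1,F_2,F_3$ be the marginals of $F$, and let $F_0=\int F$. Define
\[
f=F-\sum_{v=1}^3(F_v-1)+2(F_0-1),\qquad g(\x)=n^{-r}z_0(\x)+\sum_{l=1}^ka_lz_l(\x).
\]
Then $f$ has uniform marginals, and $g$ is additive with $g_1=n^{-r}\Psi_\omega$. The means of the other components go into $\mu$.

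With probability tending to one, all labels lie in $[-\Lambda,\Lambda]$. On this event $f=1+o(1)$ and $g=o(1)$ uniformly. A shift by $h$ changes $\xi_l$ by at most $C\Lambda\min(1,K_lh)^{1/2}$ in $\LL_2$. The same holds for $\Psi_\omega$ with $l=0$, since $D\le K_0$. As $t,\beta\le1/2$, \eqref{tele} and \eqref{F} give the smoothness assumptions. Also $n^{-r}D^s\to0$. So the law belongs to $\mathcal P$. Outside this event we use $f=1$ and $g=g_1$ instead.

Let $p_\omega$ be the resulting mixture density of the sample, with respect to the uniform law.

\medskip\noindent\textbf{(iii) Removing the marginal correction.}
Let $[\cdot]$ denote clipping to $[-1/2,1/2]$. With $F$ and $g$ given by the formulas above for all values of the labels, put
\[
q_\omega=\EE_\xi\prod_{i=1}^nF(\X_i)\big(1+W_i[g(\X_i)]\big).
\]
We claim that
\begin{equation}\label{pq}
\int(p_\omega-q_\omega)_+\to0.
\end{equation}

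Integrating out the odd variables of $F_\Gamma$ against $\mathcal N(0,I)$ gives $1$. Integrating out $z_2,z_4,\ldots$ gives $1+\phi(z_0,z_1)$. By Mehler's formula,
\[
\phi(z_0,z_1)=\sum_{i\ge1}\Gamma_{01}^iH_i(z_0)H_i(z_1),
\]
where the $H_i$ are the orthonormal Hermite polynomials. They are bounded on compact sets, uniformly in $i$. The moment condition on $\Psi$ therefore gives
\[
\EE\Big(\int_0^1\phi(\Psi_\omega(x),z_1)\,dx\Big)^2\le Cb_1^{4m_0}\le Cn^{-6}.
\]

Write $F_\Gamma-1=\phi+F^\circ$. The term $\phi$ is centered in the odd labels. The term $F^\circ$ is centered in the odd labels and, separately, in the even labels. Both have bounded second moments for bounded $z_0$. Labels in distinct dyadic intervals of length $1/K_*$ are independent. Hence
\[
\EE\|F_v-1\|^2\le C(K_*^{-1}+n^{-6}),\qquad\EE(F_0-1)^2\le C(K_*^{-2}+n^{-6}).
\]
It follows that $h^2=\int(\sqrt f-\sqrt F)^2$ and $F_0-1$ are $o_P(1/n)$. Thus
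\[
\int\big(\sqrt{f^{\otimes n}}-\sqrt{F^{\otimes n}}\big)^2=1+F_0^n-2\Big(\frac{1+F_0-h^2}2\Big)^n\to0
\]
in probability. The quantity $\int(f^{\otimes n}-F^{\otimes n})_+$ is at most $1$, and at most twice the square root of the last display. So its expectation tends to zero, and \eqref{pq} follows by convexity.

\medskip\noindent\textbf{(iv) The sample is a forest.}
Form a bipartite multigraph. Its vertices are the dyadic intervals of length $1/K_*$ on the second and third axes. Observation $i$ is the edge joining the two intervals that contain its second and third coordinates.

Under $p_\omega$, the expected number of cycles, including double edges, is at most $\sum_{m\ge1}(Cn/K_*)^{2m}=o(1)$. For fixed $m$, the expected number of connected sets of $m$ edges is $O(n(n/K_*)^{m-1})$. So there is a constant $m_1$ such that the event
\[
\mathcal G=\{\text{the graph is a forest whose trees have at most $m_1$ edges}\}
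\]
has probability $1-o(1)$.

Fix the second and third coordinates of the sample so that $\mathcal G$ holds. Then $q_\omega=\prod_{\mathcal T}q_{\mathcal T}$, where the product runs over the trees. Each factor $q_{\mathcal T}$ is a function of the $W_i$ and of $z_0^{(i)}=\Psi_\omega(X_{1,i})$, $i\in\mathcal T$.

\medskip\noindent\textbf{(v) The likelihood of a tree.}
Regard the $z_0^{(i)}$ as free variables with reference law $\mathcal N(0,1)$. Then $\prod_{i\in\mathcal T}F_\Gamma(z^{(i)})$ is the density of the following construction.

Start at any vertex and draw all its labels. For each edge $i$ leaving a visited vertex, draw $Z^{(i)}\sim\mathcal N(0,I)$ conditionally on the labels $\langle e_l,Z^{(i)}\rangle$ that it reads there. This determines $z_0^{(i)}$ and the labels that it reads at its other end. Draw the remaining labels of that end independently.

The resulting family is centered Gaussian, and each $Z^{(i)}$ is standard. Consider a path of edges $i=i_0,\ldots,i_m=i'$ that passes through $m$ distinct vertices. Let $I_h$ be the set of levels $l$ at which $i_{h-1}$ and $i_h$ read the same label. Each $I_h$ contains levels of one parity, and the parities alternate. Start the construction at the free end of $i$ and take successive conditional expectations. This gives
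\[
\EE\,Z^{(i)}Z^{(i')\top}=\prod_{h=1}^m\Big(\sum_{l\in I_h}e_le_l^\top\Big).
\]

Expand this product. A nonzero contribution to the entry $(0,k)$ requires levels $l_h\in I_h$ with $l_1=1$, $l_m=k$ and $|l_{h+1}-l_h|=1$. Such a walk visits every level, and its contribution has modulus at most $b_1\cdots b_k$. Call $\mathcal T$ \emph{full} if one of its paths carries such a walk. Similarly, the entry $(0,0)$ is $O(b_1^2)$, and it vanishes unless two edges of $\mathcal T$ share a label of level $1$. Call $\mathcal T$ \emph{linked} in that case.

Let ${\bf Z}_0$ and ${\bf Z}_k$ collect the variables $Z_0^{(i)}$ and $Z_k^{(i)}$, $i\in\mathcal T$. We have shown two facts.
\begin{itemize}
\item ${\bf Z}_0\sim\mathcal N(0,I+\Theta)$, with $\|\Theta\|\le Cb_1^2\,{\bf1}_{\rm linked}$.
\item ${\bf Z}_k=\Xi{\bf Z}_0+{\bf Z}'$, with ${\bf Z}'$ independent of ${\bf Z}_0$ and $a\|\Xi\|\le Cn^{-r}\,{\bf1}_{\rm full}$.
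\end{itemize}
By \eqref{tele}, with ${\bf z}=(z_0^{(i)})_{i\in\mathcal T}$,
\begin{equation}\label{tree}
q_{\mathcal T}=F_\Theta({\bf z})\;\EE_{{\bf Z}'}\prod_{i\in\mathcal T}\big(1+W_i[a(\Xi{\bf z}+{\bf Z}')_i]\big).
\end{equation}

\medskip\noindent\textbf{(vi) Comparing neighbors.}
Return to $z_0^{(i)}=\Psi_\omega(X_{1,i})$. These values are bounded, so $q_{\mathcal T}$ is bounded above and away from zero.

The mass of $q_{\mathcal T}$ is the mean of $F_\Theta({\bf z})$, and it does not depend on $\omega$. In the Taylor expansion of $F_\Theta$ in $\Theta$, the term of order $i\ge1$ is a polynomial in ${\bf z}$ of degree at most $2i$, with Gaussian mean zero. So the mass is $1+O(\|\Theta\|^{m_0+1})=1+O(n^{-3})$. Hence $\int_{\mathcal G}q_\omega\le1+o(1)$. Together with \eqref{pq} and (iv), this gives
\[
\|p_\omega-q_\omega{\bf1}_{\mathcal G}\|_1\to0.
\]

Let $\omega$ and $\omega'$ differ in one coordinate. The factor $q_{\mathcal T}$ changes only if some $X_{1,i}$, $i\in\mathcal T$, lies in the corresponding interval. This has uniform probability at most $m_1/D$. By \eqref{tree}, the change is then at most
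\[
C\big(n^{-r}{\bf1}_{\rm full}+b_1^2{\bf1}_{\rm linked}\big).
\]
If $u=0$, the second term is absent: ${\bf z}$ is replaced by $-{\bf z}$, and $F_\Theta$ is even.

A full path of $m+1$ edges has a coincidence at each of the $k$ levels, at distinct vertices, and $m-k$ further coincidences at scale $1/K_*$. Under the uniform law, the expected number of full trees on $\mathcal G$ is therefore at most
\[
C\sum_{m=k}^{m_1}\frac{n^{m+1}}{K_1\cdots K_k\,K_*^{m-k}}\le Cn^{1-\sum_l(y_l-1)}.
\]
The expected number of linked trees is at most $Cn^{2-y_1}$.

Normalize the factors $q_{\mathcal T}$. This changes their product by a factor $1+O(n^{-2})$. The squared Hellinger distance is subadditive over products. With Jensen's inequality we get
\[
\Big(\int_{\mathcal G}|q_\omega-q_{\omega'}|\Big)^2\le Cn^{1-2r-u-\sum_l(y_l-1)}+C\,{\bf1}_{u>0}\,n^{2-u-(1+4\beta)y_1}\to0.
\]
Thus $\|p_\omega-p_{\omega'}\|_1\to0$ uniformly over neighbors, and Assouad's lemma applies with $\delta=n^{-r}$.
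\end{proof}

It remains to apply Proposition~\ref{p:chain} when $r^*<\sigma$. Fix $r^*<r'<r<\sigma$.

\paragraph{The case $r^*=r_d$.}
Let $(l,m)$ attain the minimum in \eqref{rd}. Note that $m=0$ if $t\le\beta$. Take
\[
y=\frac{r'}{t+l\beta}\,(\underbrace{1,\ldots,1}_{l},\vartheta,\ldots,\vartheta^m).
\]
The expression maximized in \eqref{Delta} increases up to index $l$, where it equals $r'$. It then stays constant, because $\beta+t(\vartheta-1)=0$. So $\Delta(y)=r'$, and
\[
\sum_i(y_i-1)=r'S_{l,m}-l-m>1-2r'>0.
\]
Delete the trailing entries with $y_i\le1$. At least one entry remains, the sum does not decrease, and $\Delta$ does not increase. Proposition~\ref{p:chain} applies with $u=0$.

\paragraph{The case $r^*=r_0$.}
Since $r_0<\sigma$, we have $\eta>4$. Hence
\[
\eta=\min\{2+1/\gamma,\ (1+4\beta)/\gamma\}.
\]
It follows that $2/r_0\le1/\sigma+1/\gamma<1/r_0+1/\gamma$, so $r_0>\gamma$. Take $k=1$, $y_1=r'/\gamma>1$ and $u=r'/s<1$. Then $\Delta(y)=r'$. Both conditions of Proposition~\ref{p:chain} follow from $r'(\eta+1/s)>2$.

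\medskip
In both cases $\mathcal R_n\ge cn^{-2r}$, and $r$ can be arbitrarily close to $r^*$. This proves Theorem~\ref{t:low}.\qed

\end{document}
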